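# Which additive contrasts give a calibrated posterior distribution? Markov chains versus Markov fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior distribution built from a contrast has correct asymptotic coverage when the limit variance $\Gamma$ of the gradient of the contrast equals its limit Hessian $I$. We ask which additive contrasts satisfy this identity throughout a model of Gibbs fields that contains their own terms. We show that such a contrast must be a factor of the likelihood in a suitable parametrization. We then find all these contrasts for isotropic nearest-neighbour fields with $q$ states. On $\mathbb Z$ there are $2^{q+1}-1$ of them (three if $q=2$). On $\mathbb Z^d$ with $d\ge2$ there is only one: the full likelihood, with its normalizing constant. Applications concern transformed pseudo-likelihoods, coding and real-valued fields.

**Key words.** Information identity; Markov random fields; Partial likelihood; Quasi-Bayesian estimation.

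# 1 Introduction

When the likelihood of a spatial model cannot be computed, one may put $\exp\{-tU_t(\alpha)\}$ in its place in Bayes' formula, where $U_t$ is a contrast computed from $t$ observations. The resulting contrast-based (CB) posterior is asymptotically normal with variance $(tI)^{-1}$, whereas its mode has variance $I^{-1}\Gamma I^{-1}/t$ (Chernozhukov and Hong, 2003; Soubeyrand et al., 2008). The two agree when $\Gamma=I$, a property called information unbiasedness by Lindsay (1982). Soubeyrand et al. argue by analogy that the CB posterior can then be read as a real posterior. They also state, without proof, that spatial dependence prevents a transformed pseudo-likelihood from having this property.

Two kinds of procedure aim at the identity.

- Some use the whole sample to correct the contrast. They adjust its curvature (Ribatet et al., 2012; Stoehr and Friel, 2015; Arena and Marsman, 2026), tune a learning rate (Luo and Cacicedo Germano, 2026), or replace it by a self-normalized criterion (Frazier et al., 2023; Wang et al., 2026). The result is no longer a sum of local terms. This additivity is what allows a posterior to be updated coherently as data arrive (Bissiri et al., 2016).

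- Others keep additivity by retaining part of the likelihood, as in coding (Besag, 1974) and partial likelihood (Cox, 1975). For a Markov chain, the transitions out of one state give a contrast that satisfies $\Gamma=I$ whatever the other transition probabilities are.

We ask for all the contrasts that behave as in this last example. Which additive contrasts satisfy $\Gamma=I$ for every field in a model containing the interactions that the contrast itself measures?

We first show that such a contrast is a factor of the likelihood (Theorem 1), which justifies the analogy of Soubeyrand et al. in this setting. McAlinn and Takanashi (2026) show that a loss must be a negative log-likelihood if its posterior is exactly Bayesian; here only first-order coverage is assumed. The closest earlier results concern likelihood-independent parameters and cuts in exponential families (Barndorff-Nielsen, 1978; Barndorff-Nielsen and Blæsild, 1983; Barndorff-Nielsen and Koudou, 1995). Our factors are not assumed to come from a statistic or from a linear hypothesis on the canonical parameter.

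The main result, Theorem 2, lists the factors for isotropic nearest-neighbour fields with any finite state space, in every dimension. A chain has finitely many proper factors, and a field in dimension two or more has none. Thus no choice of contrast or parameter in this model avoids the normalizing constant. For real-valued fields we prove an impossibility result for every window of at least two sites (Theorem 3). We do not classify the factors of anisotropic or longer-range models with finitely many states.

Section 2 fixes the setting. Section 3 proves Theorems 1 and 2. Section 4 treats the pseudo-likelihood, coding and real-valued fields.

# 2 Recall: Gibbs fields and additive contrasts

## 2.1 Models, contrasts and calibration

Let $X$ be a field on $\mathbb Z^d$ with values in a set $A$ of $q\ge2$ elements. A local function $v$ depends on finitely many sites, its *window*, and $v_i$ denotes its translate by $i$. Two local functions are identified if they have the same mean under every stationary law.

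A *model* is a finite-dimensional vector space $\mathcal W$ of local functions that contains the constants. Put $W=\mathcal W/\mathbb R$ and $N=\dim W$. A potential $w\in\mathcal W$ gives the weight $\exp\sum_i w_i$ to a configuration in a cube of $t$ sites. Its pressure is $\Lambda(w)=\lim t^{-1}\log Z_t(w)$, where $Z_t$ is the sum of the weights. We work in a set $\mathcal D\subset\mathcal W$ with three properties.

$H_1$: $\mathcal D$ is open and connected, contains $0$, and is stable under the addition of constants.

$H_2$: $\Lambda$ is real analytic on $\mathcal D$, and each $w\in\mathcal D$ has a unique Gibbs law $P_w$.

$H_3$: $D\Lambda(w)v=E_wv$, and $D^2\Lambda(w)(v,v')=\sum_i\operatorname{cov}_w(v_0,v'_i)$ is positive definite on $W$.

These properties hold on a neighbourhood of the constants, by high-temperature expansion (Israel, 1976; Künsch, 1982). When $d=1$ they hold on $\mathcal D=\mathcal W$, by the Perron–Frobenius theorem.

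An *additive contrast in* $\mathcal W$ has the form
$$U_t(\alpha)=\frac1t\sum_i u_i(\alpha),$$
where $u$ is a $C^\infty$ map from an open set $\Theta\subset\mathbb R^p$, $p\ge1$, into $\mathcal W$. For $w\in\mathcal D$ and $\theta\in\Theta$, put
$$I=E_w\nabla^2u(\theta),\qquad \Gamma=\sum_i\operatorname{cov}_w\{\nabla u_0(\theta),\nabla u_i(\theta)\}.$$
The pair $(w,\theta)$ is *admissible* if $E_w\nabla u(\theta)=0$ and $I$ is positive definite. The contrast is *calibrated near* an admissible pair $(w_0,\theta_0)$ if $\Gamma=I$ at all admissible pairs in some neighbourhood of it.

Two contrasts are *equivalent* if, near $\theta_0$, they differ only by a change of parameter and a term free of $\alpha$.

## 2.2 Examples

**Isotropic nearest-neighbour fields.** The model $\mathcal W_{\rm nn}$ consists of the potentials with total weight $\exp\sum_{i\sim j}\phi(X_i,X_j)$, where $\phi$ is symmetric and the sum runs over the edges of $\mathbb Z^d$. Here $N=q(q+1)/2-1$. For $q=d=2$ this is the Markov field studied by Soubeyrand et al. Its additive contrasts include pairwise likelihoods and Bethe approximations to the likelihood. They also include least-squares fits of neighbour statistics such as the lag-one variogram, because $(\hat\gamma-\gamma_\alpha)^2$ is affine in $\hat\gamma$ up to a term free of $\alpha$.

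**Full likelihood.** If $\alpha\mapsto w(\alpha)$ is a chart of $W$, then
$$u(\alpha)=\Lambda\{w(\alpha)\}-w(\alpha)\tag{1}$$
is calibrated.

**Reversible chains.** For $d=1$, $\mathcal W_{\rm nn}$ describes the reversible chains with a positive transition matrix $P$. Put $\eta_x=P(x,x)$, and let $R(x,y)=P(x,y)/(1-\eta_x)$, $x\ne y$, be the reversible jump chain. These parameters vary independently. In terms of the transition counts $n_{xy}$, the log-likelihood is
$$\sum_{x\in A}\Big\{n_{xx}\log\eta_x+\sum_{y\ne x}n_{xy}\log(1-\eta_x)\Big\}+\sum_{x\ne y}n_{xy}\log R(x,y).\tag{2}$$
It has $q$ holding terms and one jump term, which vanishes if $q=2$. Each term belongs to $\mathcal W_{\rm nn}$, because entries into a state and exits from it are equally frequent under every stationary law.

# 3 Calibrated contrasts

## 3.1 A calibrated contrast is a factor of the likelihood

**Theorem 1.** *An additive contrast $u$ in $\mathcal W$ is calibrated near the admissible pair $(w_0,\theta_0)$ if and only if there is a smooth map $\beta\mapsto b(\beta)\in\mathcal W$, defined near $0\in\mathbb R^{N-p}$, with the following properties. The map $(\alpha,\beta)\mapsto b(\beta)-u(\alpha)$ is a chart of $W$ sending $(\theta_0,0)$ to $w_0$, and*
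$$\Lambda\{b(\beta)-u(\alpha)\}=0.\tag{3}$$

In this chart the likelihood is $\exp\{-tU_t(\alpha)\}\exp\sum_i b_i(\beta)$, apart from boundary terms. The CB posterior is then the marginal posterior of $\alpha$ under any prior that makes $\alpha$ and $\beta$ independent.

*Proof of Theorem 1.* Put $G(b,\alpha)=\Lambda\{b-u(\alpha)\}$ and $w=b-u(\alpha)$. By $H_3$,
$$\nabla_\alpha G=-E_w\nabla u(\alpha),\qquad\nabla_\alpha^2G=\Gamma-I.\tag{4}$$
Suppose that $u$ is calibrated. Work near $(b_0,\theta_0)$, where $b_0=w_0+u(\theta_0)-\Lambda(w_0)$, and let $\mathcal Z$ be the zero set of $(G,\nabla_\alpha G)$.

At $(b_0,\theta_0)$, the derivative of $(G,\nabla_\alpha G)$ with respect to $b$ is $(1,0)$ in the direction $1$. It is $(0,-\Gamma_{\cdot k})$ in the direction $\partial_ku(\theta_0)$. Since $\Gamma=I$ is invertible, $\mathcal Z$ is a submanifold of codimension $p+1$, and its section $\mathcal B$ at $\alpha=\theta_0$ is a submanifold of dimension $N-p$.

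On $\mathcal Z$, calibration and (4) show that the derivative of $(G,\nabla_\alpha G)$ with respect to $\alpha$ vanishes. The constant vector fields $\partial/\partial\alpha_k$ are therefore tangent to $\mathcal Z$, and their flows preserve it. Hence $\mathcal Z$ is locally the product of $\mathcal B$ and a neighbourhood of $\theta_0$.

Parametrize $\mathcal B$ by $b(\beta)$. Then (3) holds. In $W$, the tangent space of $\mathcal B$ is the orthogonal complement, for $D^2\Lambda$, of the span of the $\partial_ku$. The map in the statement is thus a chart.

Conversely, (3) and (4) give $E_w\nabla u(\alpha)=0$ and $\Gamma=I$ at $w=b(\beta)-u(\alpha)$. By the implicit function theorem, these are all the admissible pairs near $(w_0,\theta_0)$, up to constants. ∎

## 3.2 A fourth-order identity and its transport

We now turn (3) into an identity that can be tested at an independent field, wherever $w_0$ lies in $\mathcal D$. At a point $w$, define an inner product, a commutative product and a quartic form on $W$ by
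$$\langle e,f\rangle=D^2\Lambda(e,f),\qquad\langle e\circ f,z\rangle=D^3\Lambda(e,f,z),$$
$$Q(e,f)=D^4\Lambda(e,e,f,f)-\langle e\circ e,f\circ f\rangle.$$
Up to a constant factor, $Q$ is the tensor of Ma et al. (2005) for the cost $\Lambda(a+b)$; see Khan and Zhang (2020).

Let $u$ be calibrated. In the chart of Theorem 1, let $E$ be the span of the derivatives of $u$, and $F$ the span of the derivatives of $b$. Let $\Pi$ be the orthogonal projection on $E$, so that $\bar\Pi=1-\Pi$ is the one on $F$.

**Lemma 1.** *Along any $C^1$ path $w(s)$, $0\le s\le1$, in $\mathcal D$ starting at $w_0$, the equation*
$$\dot\Pi z=\Pi\{(\bar\Pi\dot w)\circ(\bar\Pi z)\}-\bar\Pi\{(\Pi\dot w)\circ(\Pi z)\},\qquad z\in W,\tag{5}$$
*has a solution on $[0,1]$ starting at $\Pi(w_0)$. It agrees with $\Pi\{w(s)\}$ until the path leaves the chart. For every $s$ it is an orthogonal projection of rank $p$, and*
$$Q(\Pi z,\bar\Pi z')=0\qquad\text{for all }z,z'\in W.\tag{6}$$

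*Proof of Lemma 1.* First work in the chart. Put $a=-u$, and let subscripts denote partial derivatives. Differentiating (3) in $\alpha_i$ and $\beta_k$ gives $\langle a_i,b_k\rangle=0$. One more differentiation gives
$$a_{ij}+a_i\circ a_j\in E,\qquad b_{kl}+b_k\circ b_l\in F.\tag{7}$$
Differentiating $\Pi a_j=a_j$ along the path and using (7), we get $\dot\Pi a_j=\bar\Pi\dot a_j=-\bar\Pi\{(\Pi\dot w)\circ a_j\}$. In the same way, $\Pi b_l=0$ gives $\dot\Pi b_l=\Pi\{(\bar\Pi\dot w)\circ b_l\}$. This is (5).

Let $e\in E$ and $f\in F$. By (7), there are curves $\alpha(s_1)$ and $\beta(s_2)$ through the given point with $a'=e$, $a''=-e\circ e$, $b'=f$ and $b''=-f\circ f$. Applying $\partial_{s_1}^2\partial_{s_2}^2$ to (3) yields
$$0=D^4\Lambda(e,e,f,f)+\langle a'',f\circ f\rangle+\langle e\circ e,b''\rangle+\langle a'',b''\rangle=Q(e,f).$$

Next, take a polynomial path. The maximal solution of (5) is analytic in $s$. The relations $\Pi^2=\Pi$, $\langle\Pi z,z'\rangle=\langle z,\Pi z'\rangle$, $\operatorname{tr}\Pi=p$ and (6) are analytic and hold for small $s$, so they persist. The inner products along the path are uniformly equivalent. The solution is therefore bounded, and exists on $[0,1]$.

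Finally, approximate a general path in $C^1$ by polynomial paths starting at $w_0$. Their solutions are uniformly bounded and, by (5), equicontinuous. Any limit point solves (5) and satisfies the same relations. ∎

## 3.3 Computation of $Q$ at an independent field

Take $\mathcal W=\mathcal W_{\rm nn}$, and consider a point of $\mathcal D$ where the $X_i$ are independent with law $\pi$. Let $H$ be the space of centred functions in $L^2(\pi)$. Each $e\in W$ is uniquely a pair $(\varphi,M)$, representing
$$\sum_i\varphi(X_i)+\sum_{i\sim j}M(X_i,X_j).$$
Here $\varphi\in H$, and $M$ is a symmetric kernel centred in each variable, which we view as a symmetric operator on $H$. We write $\|\cdot\|$ for the $L^2$ and Hilbert–Schmidt norms. For $f=(\varphi',M')$, put
$$\nu=\operatorname{tr}(MM'),\qquad r(x)=(M\varphi')(x)+(M'\varphi)(x)+\sum_y\pi(y)M(x,y)M'(x,y)-\nu.$$
Then $\langle e,f\rangle=E(\varphi\varphi')+d\nu$.

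**Lemma 2.** *If $\langle e,f\rangle=0$, then*
$$Q(e,f)=4d(2d-1)\|r\|^2+2d(d-1)\big\{4\|MM'\|^2+2\operatorname{tr}(MM'MM')-(2d-1)\nu^2\big\}.\tag{8}$$

The second term is absent for chains. The proof separates the Bethe approximation from its first loop correction, as in Chertkov and Chernyak (2006).

*Proof of (8).* Let $\mu$ be a symmetric law on $A^2$ close to $\pi\otimes\pi$, with marginal $m$, and put $C=\mu/(m\otimes m)-1$. Let $w_\mu$ be the potential with weight $\prod_im(X_i)\prod_{i\sim j}\{1+C(X_i,X_j)\}$.

Expand the second product and sum over configurations. A set of edges contributes the product of the weights of its connected components. A component with $k$ edges has weight at most $\|C\|_\infty^k$ in absolute value, and weight zero if it has a vertex of degree one. The only remaining components with $k\le4$ are the unit squares. There are $\binom d2$ of them per site, each of weight $\operatorname{tr}C^4$, the trace being taken in $L^2(m)$. For small $C$, the cluster expansion of Kotecký and Preiss (1986) converges absolutely, and clusters with more than four edges contribute $O(\|C\|_\infty^5)$ per site. Thus
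$$\Lambda(w_\mu)=\tbinom d2\operatorname{tr}C^4+O(\|C\|_\infty^5).\tag{9}$$

Put $\bar e(x,y)=\varphi(x)+\varphi(y)+M(x,y)$. If $\mu=(\pi\otimes\pi)(1+s\bar e)$, then $m=\pi(1+s\varphi)$, $C=sM+O(s^2)$ and $w_\mu=w_{\pi\otimes\pi}+se+O(s^2)$. So $\mu\mapsto w_\mu$ is a chart of $W$, and we identify $e$ with this direction of variation of $\mu$.

Define
$$\Phi(\mu)=d\sum\mu\log\mu-(2d-1)\sum m\log m,$$
and write $w\cdot\mu$ for the mean of $w$ when neighbouring pairs have law $\mu$. Then $w_\mu\cdot\mu=\Phi(\mu)$, and $D\Phi(\mu)\dot\mu=w_\mu\cdot\dot\mu$ when $\dot\mu$ has total mass zero. The local Legendre transform $\Lambda^B$ of $\Phi$ therefore vanishes at every $w_\mu$. By (9), $\Lambda-\Lambda^B$ equals $\binom d2\operatorname{tr}M^4$ at $w_{\pi\otimes\pi}+e$, up to terms of order five. Hence $\Lambda^B$ has the same inner product and the same product $\circ$ as $\Lambda$ at our point. Its quartic form $Q^B$ satisfies
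$$Q=Q^B+4\tbinom d2\big\{4\|MM'\|^2+2\operatorname{tr}(MM'MM')\big\}.\tag{10}$$

Differentiating $D^2\Phi=(D^2\Lambda^B)^{-1}$ once and twice gives
$$D^3\Phi(e,f,z)=-\langle e\circ f,z\rangle,\qquad Q^B(e,f)=2\langle e\circ f,e\circ f\rangle-D^4\Phi(e,e,f,f).$$
For $z=(\varphi'',M'')$, direct differentiation of $\Phi$ gives
$$-D^3\Phi(e,f,z)=dE(\bar e\bar f\bar z)-(2d-1)E(\varphi\varphi'\varphi''),$$
$$\tfrac12D^4\Phi(e,e,f,f)=dE(\bar e^2\bar f^2)-(2d-1)E(\varphi^2\varphi'^2).$$
Write the orthogonal decompositions $\bar e\bar f=c+\gamma(x)+\gamma(y)+L(x,y)$ and $\varphi\varphi'=c'+\delta$, with $\gamma,\delta\in H$ and $L$ centred in each variable. The expression for $D^3\Phi$ shows that, for any $e$ and $f$,
$$e\circ f=\big(2d\gamma-(2d-1)\delta,\;L\big).\tag{11}$$
Averaging $\bar e\bar f$ over $y$ gives $\gamma-\delta=r$ and $c=2c'+\nu$. Orthogonality of $e$ and $f$ gives $c'=-d\nu$. Consequently,
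$$\begin{aligned}\tfrac12Q^B&=\|2d\gamma-(2d-1)\delta\|^2-d(c^2+2\|\gamma\|^2)+(2d-1)(c'^2+\|\delta\|^2)\\&=2d(2d-1)\|r\|^2-d(d-1)(2d-1)\nu^2.\end{aligned}$$
Together with (10), this is (8). ∎

## 3.4 Classification for nearest-neighbour fields

**Theorem 2.** *Let $u$ be an additive contrast in $\mathcal W_{\rm nn}$ that is calibrated near some admissible pair.*

*(i) If $d\ge2$, then $p=N$ and $u$ is equivalent to the full likelihood (1).*

*(ii) If $d=1$, then $u$ is equivalent to minus the sum of a nonempty subfamily of the terms of (2). All these sums are calibrated. There are $2^{q+1}-1$ of them if $q\ge3$, and three if $q=2$.*

By Theorem 1, part (i) also says that no parametrization splits the likelihood of the field into two factors with separate parameters, on any open subset of $\mathcal D$.

*Proof of (i).* If $p=N$, then $b$ is constant in (3), which gives (1). Suppose that $p<N$. Use Lemma 1 to carry $\Pi$ to the independent uniform field. Its range $E$ and its null space $F$ are both nonzero.

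*Case $q\ge3$.* Compress $\Pi$ to the subspace of pairs $(0,M)$, which has dimension at least three. Let $(M_i)$ be an orthogonal eigenbasis of the compression, with eigenvalues $\lambda_i\in[0,1]$. The vector $\Pi(0,M_i)\in E$ has second component $\lambda_iM_i$. The vector $\bar\Pi(0,M_j)\in F$ has second component $(1-\lambda_j)M_j$. When $i\ne j$, this pair has $\nu=0$. Since $|\operatorname{tr}K^2|\le\|K\|^2$ for every operator $K$, (6) and (8) force
$$\lambda_i(1-\lambda_j)M_iM_j=0\qquad(i\ne j).$$
If $M_iM_j\ne0$, its transpose $M_jM_i$ is also nonzero, and so $\lambda_i=\lambda_j\in\{0,1\}$.

The graph that joins $i$ and $j$ when $M_iM_j\ne0$ is connected. Otherwise the ranges of the $M_i$ in two parts of the graph would span nonzero orthogonal subspaces $H'$ and $H''$. Every $M_i$ would have a zero block from $H'$ to $H''$, and the $M_i$ could not span the symmetric operators.

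Thus the $\lambda_i$ are all $1$ or all $0$. Exchanging $E$ and $F$ if necessary, $E$ contains every $(0,M)$, and $F$ contains some $f=(\varphi',0)\ne0$. For $e=(0,\mathrm{Id})$, formula (8) gives $Q(e,f)=4d(2d-1)\|\varphi'\|^2>0$. This contradicts (6).

*Case $q=2$.* Here (8) alone does not suffice in every dimension, and we also use (5). Code the states as $\pm1$, and write $[h,J]$ for the potential $h\sum X_i+J\sum_{i\sim j}X_iX_j$. Choose a path whose last part runs along the axis $[h,0]$ through $h=0$. On that part put
$$\tau=\tanh h,\qquad\sigma=(1-\tau^2)^{1/2},\qquad\xi(x)=(x-\tau)/\sigma.$$
Then $\xi^2=1-(2\tau/\sigma)\xi$.

Let $e=(k\xi,\,l\,\xi\otimes\xi)$ span $E$ and $f=(k'\xi,\,l'\,\xi\otimes\xi)$ span $F$. Then $kk'+d\,ll'=0$, $\nu=ll'$ and $r=r_0\xi$, with $r_0=kl'+k'l-2\tau ll'/\sigma$. By (6) and (8),
$$2(2d-1)r_0^2+(d-1)(7-2d)\nu^2=0.$$
If $l=0$, then $k'=0$ and $r_0=kl'\ne0$, which is impossible. The same holds for $l'$. Hence $\nu\ne0$ and, by continuity, $r_0/\nu$ is a real constant $c$ along the axis.

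We may now normalize $e=[y,1]$ and $f=[y',1]$. Then $l=\sigma^2$ and $k=\sigma(y+2d\tau)$, and likewise for $f$. The relation $r_0/\nu=c$ reads
$$y+y'+(4d-2)\tau=c\sigma.$$
At $h=0$, this relation, its derivative in $h$, and orthogonality give
$$y+y'=c,\qquad\dot y+\dot y'=2-4d,\qquad yy'=-d.\tag{12}$$

We compute the same derivative from (5). At $h=0$, formula (11) gives $e\circ e=[4dy,2y^2]=2y^2e+[4dy-2y^3,0]$. Also $\dot w=[1,0]=(e-f)/(y-y')$. Hence
$$\bar\Pi[\dot y,0]=\dot\Pi e=-\frac{\bar\Pi(e\circ e)}{y-y'},\qquad\text{so that}\qquad\dot y=\frac{2y^3-4dy}{y-y'}.$$
The same formula holds with $y$ and $y'$ exchanged. Adding the two,
$$\dot y+\dot y'=2(y^2+yy'+y'^2)-4d=2c^2-2d.$$
Comparison with (12) gives $c^2=1-d<0$, a contradiction. ∎

*Proof of (ii).* Each subfamily of the terms of (2) gives a factorization (3) on the whole model. It therefore gives a field of projections that solves (5) and satisfies (6), and a calibrated contrast if the subfamily is nonempty. Counting the empty subfamily, we obtain $2^{q+1}$ distinct projections at the uniform field, or four if $q=2$. We show that no other orthogonal projection satisfies (6) there.

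Through $e\mapsto\bar e$, identify $W$ with the symmetric arrays on $A^2$ modulo constants. Consider the positive semidefinite forms
$$g_x(e,f)=\operatorname{cov}_\pi\{\bar e(x,\cdot),\bar f(x,\cdot)\}=r(x)+\langle e,f\rangle.$$
By (8), $r=0$ on $E\times F$. So $E$ and $F$ are orthogonal for every $g_x$, and $\Pi$ preserves the null space of $g_x$. This null space consists of the arrays whose row $x$ is constant.

Let $\delta_{xy}$ be the indicator array of $\{(x,y),(y,x)\}$. The null spaces of the $g_z$, $z\ne x$, intersect in $\mathbb R\delta_{xx}$. Each $\delta_{xx}$ is thus an eigenvector of $\Pi$, which leaves at most four projections if $q=2$.

If $q\ge3$, the null spaces of the $g_z$, $z\ne x,y$, intersect in the span of $\delta_{xx}$, $\delta_{yy}$ and $\delta_{xy}$. So the off-diagonal $\delta_{xy}$ are eigenvectors in the quotient of $W$ by the diagonal arrays. Their only linear relation in this quotient is that their sum is zero, so they share one eigenvalue. Hence $\Pi$ is determined by $q+1$ choices in $\{0,1\}$.

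The projection of $u$, carried to the uniform field, therefore agrees with that of a subfamily. By uniqueness in (5), the two agree at $w_0$, and then near $w_0$. Finally, $b(0)-u(\alpha)$ parametrizes the integral manifold of $E$ through $w_0$, lifted to $\{\Lambda=0\}$. This determines $u$ up to equivalence. ∎

# 4 Applications in spatial statistics

## 4.1 Transformed pseudo-likelihoods

This application gives a precise sense in which the impossibility stated by Soubeyrand et al. is true.

Take $d=2$ and $A=\{0,1\}$, and let $n_0$ be the sum of the four neighbours of the origin. Under their model $P_\theta$, the conditional probability that $X_0=1$ is $p_\theta(n_0)=1/\{1+\exp(-\theta_1-\theta_2n_0)\}$. Call a *transformed pseudo-likelihood* any additive contrast with
$$\nabla u(\alpha)=\{X_0-p_\alpha(n_0)\}\,g_\alpha(n_0),\qquad g_\alpha(n_0)\in\mathbb R^2.$$
This covers tempering, weighting by $n_0$, and replacing the logarithm by another smooth proper scoring rule. The window is a cross of five sites, so Theorem 2 does not apply.

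**Proposition 1.** *Let $\theta_2=0$ and $g_\theta\not\equiv0$. There are Gibbs fields $P^\rho$, $0\le\rho<1$, with potentials on the cross and $P^0=P_\theta$, under which $\nabla u(\theta)$ has mean zero, $I$ is bounded, and $\operatorname{tr}\Gamma\to\infty$ as $\rho\to1$. Moreover, $\Gamma\ne I$ for all small $\rho>0$.*

*Proof.* Under $P^\rho$, let the lines $i+\mathbb Z(2,0)$ carry independent stationary two-state chains, with the marginal law of $P_\theta$ and lag-one correlation $\rho$. Label the neighbours of the origin $\mathrm N,\mathrm S,\mathrm E,\mathrm W$. The cross meets four lines, with $\mathrm E$ and $\mathrm W$ consecutive on one of them. Hence $X_0$ is independent of $n_0$, the gradient has mean zero, and $I$ is affine in $\rho$. The series defining $\Gamma$ consists of finitely many polynomials and geometric tails, so it is analytic for $|\rho|<1$. It remains only to prove divergence.

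Let $\xi_i$ be the standardized $X_i$, and let $e=\xi_0g(n_0)$ be a nonzero component of the gradient. Under independence, expand
$$g(X_{\rm N}+X_{\rm S}+2X_{\rm E})=\sum_{J\subset\{\rm N,S,E\}}c_J\prod_{j\in J}\xi_j.$$
The argument takes all five values, so some $c_J$ is nonzero. Put $v=\xi_0\prod_{j\in J}\xi_j$.

A translate of $v$ can be correlated with $e$ only if it occupies the lines of $\{0\}\cup J'$ for some $J'\subset\{\rm N,S,E\}$. This requires either $J'=J$, or that $J$ and $J'$ be $\{\rm N\}$ and $\{\rm S\}$ in some order. In both cases $c_{J'}=c_J$. When such a translate is moved by $k(2,0)$, its covariance with $e$ is $\rho^{(|J|+1)|k|}\{c_J+o(1)\}$ as $\rho\to1$, uniformly in $k$.

Thus $|\sum_i\operatorname{cov}(e_0,v_i)|$ has exact order $(1-\rho)^{-1}$, while $\sum_i\operatorname{cov}(v_0,v_i)=O\{(1-\rho)^{-1}\}$. By the Cauchy–Schwarz inequality, $\sum_i\operatorname{cov}(e_0,e_i)$ is at least of order $(1-\rho)^{-1}$. ∎

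## 4.2 A stationary coding contrast

This application shows that the impossibility fails if the weights may use two more sites and the identity is required only under the laws $P_\theta$. The data select the coding sites, by the conserved-landscape device of reversible cellular automata (Toffoli and Margolus, 1990).

Put $K=\{(2,0),(-1,0),(1,1),(0,-1)\}$. Let $\chi$ be the indicator of the event that $X_{(1,0)}=1$ and $X_k=0$ for all $k\in K$.

**Proposition 2.** *The contrast $u(\alpha)=-\chi\log P_\alpha(X_0\mid n_0)$ satisfies $\Gamma=I$, with $I$ positive definite, under every stationary $P_\theta$.*

*Proof.* The gradient at $\theta$ is $Z_0=-\chi_0\{X_0-p_\theta(n_0)\}(1,n_0)^\top$. It has mean zero given the other sites, and $\operatorname{var}Z_0=I$. On $\{\chi_0=1\}$ we have $n_0=1+X_{(0,1)}$, which takes two values, so $I$ is positive definite.

Since $(1,0)-K=K$, we have $\chi_0\chi_i=0$ for $i\in K\cup(-K)$. The variable $Z_0$ depends only on sites in $\{0\}\cup K\cup(-K)$, so for any other $i\ne0$ the variable $Z_i$ does not involve $X_0$. In both cases $E(Z_0Z_i^\top)=0$. ∎

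This contrast uses few of the sites, and we do not recommend it in practice.

## 4.3 Real-valued fields

With a continuous state space, the full likelihood has infinitely many parameters. In this case no finite-dimensional contrast is calibrated near independence, whatever the window and the dimension.

Let $\pi$ be a law on $\mathbb R$ without atoms, and let potentials be bounded measurable functions, with $\pi$ as reference measure. For potentials of small supremum norm, the means and summed covariances of bounded local functions are analytic in the potential (Israel, 1976). Their Taylor coefficients at $0$ are finite sums of joint cumulants under the product law $P_0$.

**Theorem 3.** *Let $B\subset\mathbb Z^d$ be finite, with at least two sites. Let $u$ be a contrast with window $B$ and bounded first and second derivatives at $\theta$, such that $(0,\theta)$ is admissible. Then there are arbitrarily small potentials $w$ with window $B$ for which $(w,\theta)$ is admissible and $\Gamma\ne I$.*

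The proof uses remote binary digits of the observations to carry an interaction between two distant windows.

*Proof of Theorem 3.* Suppose the contrary. Then $\Gamma=I$ is invertible at $w=0$. Take bounded functions $f^0,\dots,f^n$ with window $B$, and put
$$w=\sum_j\epsilon_jf^j+\sum_k\lambda_k\partial_ku(\theta).$$
The equation $E_w\nabla u(\theta)=0$ defines $\lambda$ as a power series in $\epsilon$. After substitution, every Taylor coefficient of $\Gamma-I$ vanishes. Each coefficient is a polynomial in finitely many cumulants.

These identities remain true if the $f^j$ also depend on independent fair signs $\ell_i^1,\dots,\ell_i^n$ attached to the sites. To see this, replace the signs at $i$ by the binary digits of ranks $m+1,\dots,m+n$ of the uniform variable $\pi\{(-\infty,X_i]\}$, coded as $\pm1$. As $m\to\infty$, all joint moments converge to those with independent signs, by approximation in $L^1$ with dyadic step functions.

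Put $e=\partial_1u(\theta)$. For a nonempty $T\subset B$, let $e^T$ be the Hoeffding component of $\sum_ie_i$ on $T$, that is, its part depending on the variables of $T$ and centred in each of them. The number $\Gamma_{11}>0$ is the sum of the $\|e^T\|^2$ over translation classes, so some $e^T$ is nonzero. Choose two sites $a\ne a'$ in $B$, and take
$$f^0=e^T\ell^1_a,\qquad f^j=\ell^j_a\,\ell^{j+1}_{a'}\quad(0<j<n),\qquad f^n=\ell^n_a\,e^T.$$

We compute modulo the squares $\epsilon_j^2$. Consider a moment of translates of distinct $f^j$, at least one of which is present, and of functions of $X$. It vanishes unless the signs pair off. This forces all the $f^j$ to be present, and their product to be a translate of
$$z=e^T_0\,e^T_{(n-1)(a'-a)}.$$
Thus $\sum_j\epsilon_jf^j$ acts on functions of $X$ as the potential $\epsilon_0\cdots\epsilon_n\,z$.

For large $n$, the function $z$ is uncorrelated with every translate of a function with window $B$. Hence, modulo the squares, $\lambda=0$ and $I$ is constant. On the other hand, the coefficient of $\epsilon_0\cdots\epsilon_n$ in $\Gamma_{11}$ is
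$$\sum_{i,j}E(e_ie_jz)=2\Big\{\sum_iE(e_ie^T)\Big\}^2=2\|e^T\|^4>0.$$
This is a contradiction. ∎

# 5 Discussion

The identity $\Gamma=I$ involves only two derivatives of the contrast. When it is required throughout a model containing the terms of the contrast, it forces a factorization of the likelihood. For reversible chains, the factors are the holding times and the jump chain. For isotropic nearest-neighbour fields in higher dimension, a calibrated contrast must contain the pressure. For the two-state planar field, this is the free energy of the Ising model in an external field.

A user who cannot compute the pressure must therefore give up additivity, accept approximate calibration, or use terms from outside the model, as coding does. The first choice is made by the sample-based corrections of Section 1. It is also made by the weighted moment contrast that Soubeyrand et al. apply to soil roughness.

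Our results concern exact calibration and do not bound how small $\Gamma-I$ can be. Also, the proof of Theorem 2 depends on the signs in (8), which come from isotropy. Theorem 1 and Lemma 1 hold for every model, but for $d\ge2$ we do not know whether the anisotropic nearest-neighbour model, or the model of all potentials on a given box, has a proper factor when the state space is finite.
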